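# THE COST OF UPDATING COLUMN PIVOTS IN THE LEAST SQUARES SOLUTION OF LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bramley and Winnicka [2] showed that the search directions in Han's algorithm for $Ax\le b$ can be computed by QR factorization with column pivoting, partly so that the factors could be updated. This paper bounds what updating can achieve in exact arithmetic, even if any column whose remaining norm is at least $\tau$ times the largest may be the pivot. We construct systems of $m$ linearly independent inequalities on which the active set gains one row at a time, and each added row forces every such strategy to replace $\Omega(\tau m/\log^2(2/\tau))$ pivot columns. For full row rank systems of comparable shape and condition number, this count is optimal up to a power of $\log m$. For fixed $\tau$ the examples are polynomially conditioned, and for almost every nearby matrix, updating by rotations and reflections takes $\Omega(m^4)$ operations. Han's original method solves the same systems in $O(m^3)$.

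**1. Introduction.** Given $A\in\Re^{m\times n}$ and $b\in\Re^m$, a least squares solution of $Ax\le b$ is a minimizer of $f(x)=\frac12\|(Ax-b)_+\|^2$. Han's algorithm [8] finds one through a sequence of ordinary least squares problems in the active rows $A_I$, taking the minimum norm solution of each. Bramley and Winnicka [2] proved that the basic solution given by QR factorization with column pivoting [4] can be used instead. One attraction is that an unpivoted QR factorization is easily revised when a row is added [5].

The code in [2] updates its factors only when $A_I$ is tall and of full rank. In that case the two search directions coincide. When they can differ, it factors $A_I$ again. We ask whether this restriction can be removed.

Exact pivoting is plainly sensitive, since one new row can break many near ties between columns. The natural remedy is a threshold: keep an old pivot as long as it is within a factor $\tau$ of the best column. Our main result is that this remedy fails in the worst case. For every fixed $\tau>0$, each of $\Omega(m)$ successive rows can force out a fixed fraction of the pivots. A single system does this for all permitted choices of pivots, so neither randomization nor knowledge of the inactive rows helps. The dependence on $\tau$ is also determined, up to logarithmic factors, for thresholds nearly as small as $1/m$.

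The difficulty of updating rank revealing factorizations is familiar in signal processing, and was addressed by Bischof and Shroff [1] and by Stewart [13]. Gilles [6] analyzes the approximation error of threshold pivoting on a fixed matrix. For changing matrices, Woodruff and Zhou [15] bound the total movement of a near optimal low rank subspace, and van den Brand, Kumar and Zhang [3] maintain a column basis subject to no pivoting condition. We know of no earlier lower bound on the changes forced by threshold pivoting.

Three ideas are borrowed. Logical gates were simulated by pivoting in Vavasis's proof that Gaussian elimination is P-complete [14]; see also [11] for QR factorizations. Our gates conceal small singular values from the pivot rule, as Kahan's example does [9]. The upper bound counts exchanges by the growth of a determinant, as in [7, 10, 12].

Section 2 fixes notation and describes the algorithm for full row rank. Section 3 builds matrices whose pivots are forced, and Section 4 uses them to prove the lower bound. Section 5 converts that bound into an operation count, and Section 6 gives the nearly matching upper bound.

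**2. Basics of systems with full row rank.** Arithmetic is exact, norms are two-norms, and logarithms are to base 2. The matrix $A$ always has full row rank, and $\kappa=\|A\|\,\|A^\dagger\|$.

At iteration $k$, Han's algorithm sets $r^k=b-Ax^k$ and $I=I_k=\{i:r^k_i\le0\}$. It takes a least squares solution $d^k$ of $A_Id=r^k_I$, and moves to a minimizer $x^{k+1}$ of $f(x^k+\lambda d^k)$. Since the system is consistent, the run ends when $f=0$. The original method uses $d_{\rm svd}=A_I^\dagger r_I^k$.

Given some chosen columns of a matrix, the *remainder* of a column is its distance from their span. For $0<\tau\le1$, *$\tau$-pivoting* repeatedly chooses any column whose remainder is at least $\tau$ times the largest, until all remainders vanish. Applied to $A_{I_k}$ it gives a *pivot set* $J_k$, and $d^k$ is the solution supported on $J_k$. The method of [2] is the case $\tau=1$.

The number of *exchanges* between two iterations is $|J_k\setminus J_{k+1}|$. Thus reordering the pivots is free, as is adding one pivot for each new row.

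The following elementary fact gives the standard for comparison.

PROPOSITION 2.1. *For any choice of least squares directions, every iteration except the last has $0<\lambda<1$ and $I_{k+1}\supsetneq I_k$. With the directions $d_{\rm svd}$, the entire run can be carried out in $O(m^2n)$ operations.*

*Proof.* Since $A_Id^k=r_I^k$,

$$f(x^k+\lambda d^k)=\tfrac12(1-\lambda)_+^2\|r_I^k\|^2+g(\lambda),$$

where the contribution $g$ of the inactive rows is convex, nonnegative, and zero near $\lambda=0$. If $g(1)=0$ the run ends. Otherwise $g'(1)>0$, so the minimizer lies in $(0,1)$ and has $g'(\lambda)>0$. The active residuals are then multiplied by $1-\lambda$, and some new row is violated.

There are therefore at most $m$ iterations. An unpivoted thin QR factorization of $A_I^T$ can be extended in $O(mn)$ operations per added row [5]. Finding $d_{\rm svd}$ from it, and searching the line, take $O(mn)$ operations per iteration. □

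**3. Forcing the choice of pivots.** A *network* is a directed graph whose nodes lie in layers $0,\dots,D-1$, with each edge going from one layer to the next. Every node has at most two predecessors. It is either a *gate*, with two distinct successors, or a *sink*, with none. Nodes without predecessors are called *sources*, and must be gates.

Declare some sources *present* and the others *absent*. A source is *on* if it is present. Any other node is on if none of its predecessors is on. The remaining nodes are *off*. The choice of present sources is *proper* if no node has two predecessors that are on. Fix a proper choice for this Section.

Let $L=4^q$ be the least power of 4 greater than $4/\tau$, and put

$$K=4L,\qquad h_2=3q,\qquad h_1=q(h_2+4),\qquad h=h_1+h_2,\qquad H=h+3 .$$

These values are chosen so that

$$K^{h_1}=L^{H+1},\qquad K^{h_2}=L^{H-h_1}. \tag{1}$$

Give each node a coordinate vector $z_0$, and each gate further coordinate vectors $z_1,\dots,z_h$. For an absent source the coordinate $z_0$ is deleted, and $z_0$ is read as the zero vector.

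Consider a gate in layer $j$, and write $y_1,y_2$ for the vectors $z_0$ of its successors. Its *links* and *taps* are

$$g_i=z_i-Kz_{i-1}\quad(1\le i\le h),$$

$$t_1=z_0-K^{-h_1}y_1,\qquad t_2=z_{h_1}-K^{-h_2}y_2,\qquad t_3=z_h .$$

They receive the *levels* $jH,\,jH+1,\dots,jH+H-1$ in the order

$$t_1,\ g_1,\dots,g_{h_1},\ t_2,\ g_{h_1+1},\dots,g_h,\ t_3 .$$

A sink in layer $j$ has the single tap $t_1=z_0$, of level $jH$.

The taps of nodes that are off are *losers*. All other taps, and all links, are *winners*. Let $\ell(c)$ be the level of a tap or link $c$, and let $W_\ell$ be the span of the winners of level less than $\ell$. Level $\ell$ has the scale $s_\ell=SL^{-\ell}$, where $S>0$ is fixed later.

Each link amplifies by $K$ while the scale falls only by $L$. This surplus lets a gate that is on eliminate both $y_1$ and $y_2$ early, although its entries in those coordinates are too small to be noticed when it is off.

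PROPOSITION 3.1.

1. *The winners span the space of all node coordinates.*
2. *If $c$ is a loser and $\ell\ge\ell(c)$, then ${\rm dist}(s_{\ell(c)}c,\,W_\ell)\le s_{\ell+1}$.*
3. *For each winner $c$ there is a vector $\phi$, orthogonal to all other winners of level at most $\ell(c)$, such that*

$$\phi^Tc=1,\qquad \|\phi\|^2+\sum_{c':\,\ell(c')\le\ell(c)}(\phi^Tc')^2\le4 . \tag{2}$$

*Proof.* For a gate that is on, $t_3$ gives $z_h$, the links then give $z_{h-1},\dots,z_0$, and $t_1,t_2$ give $y_1,y_2$. A sink that is on gives its own $z_0$. If a node in layer $j$ is off, its $z_0$ is either zero or one of the vectors $y_1,y_2$ of a predecessor that is on. Hence $z_0\in W_{jH}$. If this node is a gate, $z_i$ enters the span as soon as $g_1,\dots,g_i$ do. This proves part 1.

For part 2, let $c$ be a tap of a node that is off in layer $j$, and put $\ell_0=jH$. By the last observation, the term of $c$ in that node's own coordinates lies in $W_{\ell(c)}$. This settles $t_3$ and the tap of a sink. For the tap $c=t_i$ of a gate, $i=1,2$, equation (1) gives

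$$s_{\ell(c)}c\equiv-s_{\ell_0+H+1}\,y_i \pmod{W_{\ell(c)}},$$

which suffices when $\ell\le\ell_0+H$.

Suppose then that $\ell>\ell_0+H$. If the successor owning $y_i$ is off or is a sink, then $y_i\in W_\ell$. Otherwise its first tap lies in $W_\ell$, so ${\rm dist}(y_i,W_\ell)\le K^{-h_1}=L^{-H-1}$. The distance in part 2 is then at most $s_{\ell_0+2H+2}$, which suffices for $\ell\le\ell_0+2H$. For larger $\ell$, all vectors of the successor lie in $W_\ell$, and so does $y_i$.

For part 3, take $\phi=z_i$ if $c=g_i$. No other vector of level at most $\ell(c)$ involves that coordinate. For $c=t_1,t_2,t_3$ take, respectively,

$$\phi=z_0,\qquad \phi=y_1+\sum_{i=0}^{h_1}K^{i-h_1}z_i,\qquad \phi=y_2+K^{-h_2}y_1+\sum_{i=0}^{h}K^{i-h}z_i .$$

In each case $\phi^Tc=1$, $\|\phi\|^2\le5/2$, and $\phi$ is orthogonal to the earlier vectors of the same node.

A vector of another node that has level at most $\ell(c)$ and meets the support of $\phi$ must be a tap. It belongs either to a predecessor of this node or to a second predecessor of one of its successors. There are at most four such taps. They are losers, because this node is on and the choice of sources is proper. Each has $|\phi^Tc'|\le1/K$, and (2) follows. □

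The vectors $s_{\ell(c)}c$ cannot serve as columns themselves, since the links are long and could be chosen out of turn. We split each vector into $K$ short columns.

Remove the row of ones from Sylvester's Hadamard matrix of order $K$, and divide by $\sqrt K$. The result has orthonormal rows, and its columns $v_1,\dots,v_K\in\Re^{K-1}$ satisfy

$$v_i^Tv_j=\delta_{ij}-1/K . \tag{3}$$

Up to a multiple, their only linear relation is $\sum_iv_i=0$. Give every tap or link $c$ its own $K-1$ *private* coordinates, carrying copies $v_i^c$ of these vectors. The *group* of $c$ consists of the columns

$$u_{c,i}=s_{\ell(c)}\,(c/K+v_i^c),\qquad i=1,\dots,K. \tag{4}$$

Each has norm at most $2s_{\ell(c)}$, and their sum is $s_{\ell(c)}c$. Let $M$ be the matrix of all these columns. The *quota* of a group is $K$ for a winner and $K-1$ for a loser.

THEOREM 3.2. *The matrix $M$ has full row rank, and every execution of $\tau$-pivoting on $M$ chooses exactly the quota from each group.*

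*Proof.* Consider a set of chosen columns that leaves some quota unfilled, and let $\ell$ be the least level at which this happens. Call the set *orderly* if it exceeds no quota and contains no column of level above $\ell$. An unchosen column is *due* if its group has level $\ell$ and is below quota. We claim that for an orderly set,

$$\text{due columns have remainder}\ge s_\ell/2,\qquad\text{all others have remainder}\le2s_{\ell+1}. \tag{5}$$

Let $u_{c,i}$ be due. If its group has another unchosen column $u_{c,j}$, then $v_i^c-v_j^c$ is orthogonal to every chosen column. This vector has norm $\sqrt2$, and its inner product with $u_{c,i}$ is $s_\ell$. The remainder is thus at least $s_\ell/\sqrt2$.

Otherwise $c$ is a winner. Take $\phi$ from Proposition 3.1. Every $c'$ with $\ell(c')\le\ell$ and $\phi^Tc'\ne0$ is either $c$ or a loser, so its group has an unchosen column, say of index $j(c')$. Summing over these $c'$, set

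$$\psi=\phi+\sum_{c'}(\phi^Tc')\,v^{c'}_{j(c')} .$$

By (3) and (4), $\psi^Tu_{c',j}=s_{\ell(c')}(\phi^Tc')\,\delta_{j,j(c')}$ for these groups, and $\psi$ is orthogonal to the other groups of level at most $\ell$. So $\psi$ is orthogonal to all chosen columns, and $\psi^Tu_{c,i}=s_\ell$. By (2), $\|\psi\|\le2$, which proves the first half of (5).

An unchosen column that is not due may have level above $\ell$, and then its norm is at most $2s_{\ell+1}$. If not, it is the last column in the group of a loser $c$, and is congruent to $s_{\ell(c)}c$ modulo the chosen columns. Their span contains $W_\ell$, so part 2 of Proposition 3.1 completes the proof of (5).

Since $L>4/\tau$, we have $2s_{\ell+1}<\tau s_\ell/2$, and only due columns can be chosen. The empty set is orderly, so the chosen set stays orderly until all quotas are filled. Its span then contains the winners, and hence all node coordinates. It therefore contains at least $K-1$ of the vectors $v_i^c$ for each $c$, and is the whole space. □

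**4. The lower bound.** We now attach to the network a clock that makes the sources present one at a time.

THEOREM 4.1. *Let $0<\tau\le1$, and let $T\ge4$ be a power of two. There are an integer matrix $A$ of full row rank and an integer vector $b$ with the following properties, in which the implied constants are absolute.*

1. *$m=\Theta(T\tau^{-1}\log^2(2/\tau))$ and $m+T\le n\le2m$. The magnitudes of the entries, and $\kappa$, are at most $T^{O(\log^3(2/\tau))}$.*
2. *Every run from $x^0=0$ that uses $\tau$-pivoting takes exactly $T+1$ iterations. For $0\le k<T$, the set $I_{k+1}$ consists of $I_k$ and one more row, and*

$$|J_k\setminus J_{k+1}|\ge T .$$

3. *Part 2 also holds for every $(A',b')$ sufficiently close to $(A,b)$ with $b'\le b$.*

*Proof. The network.* Take sources $\sigma_1,\dots,\sigma_T$, and suppose that the first $k$ are present. For $1\le i\le T/2$, place $\sigma_{2i-1}$ in layer 0, the source $\sigma_{2i}$ and a node $\alpha_i$ in layer 1, and a node $\beta_i$ in layer 2. Join them by the edges

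$$\sigma_{2i-1}\to\alpha_i,\qquad \alpha_i\to\beta_i,\qquad \sigma_{2i}\to\beta_i .$$

Then $\alpha_i$ is on when $k<2i-1$, and $\sigma_{2i}$ is on when $k>2i-1$. They are never on together, and $\beta_i$ is on exactly when $k=2i-1$.

Next merge the $\beta_i$ in pairs. Both members of a pair point to a new node, which points to a second new node. The second is on exactly when one of the pair is on. At most one of the nodes being merged is ever on, so repeating this yields a single node that is on exactly when $k$ is odd.

Make that node the root of a complete binary tree with $T$ leaves, which are sinks. Finally, give a new sink to each node that has only one successor. The network has $\Theta(T)$ nodes, $\Theta(T)$ of them gates, and $D=O(\log T)$ layers. The choice of sources is proper for every $k$.

The layers of the tree are alternately on and off, and all of them switch when $k$ increases by one. The leaves have $T$ taps in total, and their parents have $3T/2$. Hence

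$$\text{at least }T\text{ quotas fall from }K\text{ to }K-1\text{ whenever }k\text{ increases by one.} \tag{6}$$

*The system.* Let $M$ be the matrix of Section 3 with all sources present, and take $S=T^2K^{(D+1)H}$. Its entries are then integers. Call the row for the coordinate $z_0$ of $\sigma_j$ the $j$th *clock row*, and denote it by $M_j$. Deleting this row is the same as making $\sigma_j$ absent. In the variables $x=(\xi,w)$, with $\xi$ a scalar, the system is

$$-\xi\le-1,\qquad 2T\xi+M_jw\le j\quad(1\le j\le T),\qquad M_{\rm rest}\,w\le0, \tag{7}$$

where $M_{\rm rest}$ holds the other rows of $M$. It has full row rank, since $M$ does.

Suppose that all rows are active except the clock rows $j>k$. The column of $\xi$ has norm at most $2T^2$, which is at most $2s_{\ell+1}$ for every level $\ell$. By (5), it cannot be chosen before the quotas are filled. After that it alone has a nonzero remainder. Thus the pivot set consists of this column and the quota from each group, with the first $k$ sources present.

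*The run.* We show by induction that for $0\le k\le T$:

- the inactive rows at $x^k$ are exactly the clock rows $j>k$;
- $M_{\rm rest}w^k=0$, and $M_jw^k=0$ for $j>k$;
- $2T\xi^k<k+1$, and $\|r^k_{I_k}\|^2=\gamma_k(1-\xi^k)^2$ with $1\le\gamma_k\le1+k/T^2$.

This is clear for $k=0$. Assume it for some $k<T$, and consider $A_Id^k=r^k_I$.

The private rows have zero right-hand side, so $d^k$ is constant on each group. On a loser's group the constant is zero, because one of its columns is not a pivot. For an absent source, the rows $z_h,z_{h-1},\dots,z_1$ then show in turn that $d^k$ vanishes on the groups of $g_h,g_{h-1},\dots,g_1$. The row $M_j$ involves only groups of $\sigma_j$, so $M_jw$ remains zero along the search line for $j>k$.

As $\lambda$ goes from 0 to 1, $\xi$ goes from $\xi^k$ to 1. On this segment

$$\frac{df}{d\xi}=-\gamma_k(1-\xi)+2T\sum_{j>k}(2T\xi-j)_+ .$$

This is negative at $2T\xi=k+1$ and positive at $2T\xi=k+2$, since $\gamma_k\le2$. The unique minimizer lies strictly between these points. There clock row $k+1$ is strictly violated, by $\gamma_k(1-\xi^{k+1})/(2T)$, and the later clock rows are strictly satisfied. Consequently

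$$\gamma_{k+1}=\gamma_k+\frac{\gamma_k^2}{4T^2}\le\gamma_k+\frac1{T^2},$$

and the induction is complete. At $k=T$ all rows are active and $f>0$, and the next step reaches $f=0$. Together with (6), this proves part 2.

*Size and condition.* There are $\Theta(TH)$ groups, each with $K$ columns and $K-1$ private rows. This gives the order of $m$ and the bound $n\le2m$. Also $n\ge|J_{T-1}\cup J_T|\ge m+T$. The entries are at most $2S$, and $\log S=O(\log T\log^3(2/\tau))$.

The proof of part 1 of Proposition 3.1 writes each node coordinate vector as a combination of the vectors of at most two nodes, with coefficients at most $K^{O(H)}$. Each such vector is the sum of its group divided by $s_\ell\ge1$. Equation (4) then gives the $v_i^c$, and each private coordinate vector $e$ equals $\sum_i(e^Tv_i^c)v_i^c$. The remaining coordinate comes from the column of $\xi$. So $A$ has a right inverse of norm at most $T^{O(1)}K^{O(H)}$, and part 1 follows.

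*Perturbation.* An orderly set can be built by adding due columns one at a time, so it is linearly independent by (5). The same holds for a set that meets all quotas exactly. Remainders with respect to these finitely many sets are therefore continuous at $A$. The strict inequalities that force the pivots persist for $A'$ near $A$.

Since $b'\le b$, the initial active set is unchanged for $b'$ near $b$. Fix one of the finitely many sequences of pivot sets that meet the quotas. For $k<T$, the direction and the unique minimizer on the search line depend continuously on the data. Active rows stay active because $\lambda<1$, and the inequalities for the entering and later clock rows are strict. The active sets are thus the same as before, which proves part 3. □

**5. Cost of updating the factors.** An *orthogonal updating scheme* stores $Q_k^TA_{I_k}$, where $Q_k$ is orthogonal and the columns $J_k$ are triangular after some permutation of rows and columns. The stored order need not be the pivot order.

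To reach the next iteration, the scheme appends the new row and applies plane rotations and Householder reflections. Permutations, sign changes and the selection of pivots are free. The *work* of a transformation is the number of nonzero entries in the rows on which it acts.

THEOREM 5.1. *Let $A,b,T$ be as in Theorem 4.1. For almost every $A'$ near $A$, every orthogonal updating scheme does work at least $T^4/2$ in any run on $A'x\le b$ from $x^0=0$ that uses $\tau$-pivoting. For fixed $\tau$ this is $\Omega(m^4)$.*

*Proof.* A rotation or reflection acting on $a$ rows depends on $a-1$ parameters. We first show that almost surely each update uses at least $T(T+1)/2$ parameters in total.

Fix $k$, the sets $J_k$ and $J_{k+1}$ with their stored orders, and all discrete data of the update: the types of the transformations, their rows, the permutations and the signs. There are countably many such choices. Let $N$ be the number of parameters, and put $r=|I_{k+1}|$ and $p=|J_{k+1}\setminus J_k|$. By Theorem 4.1, $p\ge T+1$.

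Now fix every entry of $A'$ except the $pr$ entries of the entering columns in the rows $I_{k+1}$. This determines $Q_k$ up to finitely many choices. For each of them, $Q_{k+1}$ is a smooth function of the $N$ parameters.

Let $i_1<\dots<i_p\le r$ be the stored positions of the entering columns. By triangularity, the column in position $i_j$ is a combination of $i_j$ specified columns of $Q_{k+1}$. The $pr$ free entries therefore lie in the smooth image of a manifold of dimension

$$N+\sum_j i_j\le N+pr-\frac{p(p-1)}2 .$$

If $N<T(T+1)/2$, this image has measure zero. Fubini's theorem and a countable union give the assertion.

For almost every $A'$, all maximal minors of each $A'_{I_{k+1}}$ are also nonzero. Every row arising during an update is a nontrivial combination of the rows of that matrix, so it has at most $r-1$ zeros. It thus has more than $n-m\ge T$ nonzero entries. Each of the $T$ updates consequently does work at least $T^2(T+1)/2$. □

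For fixed $\tau$, factoring anew at every iteration takes $O(m^4)$ operations on these systems, so orthogonal updating saves at most a constant factor. By Proposition 2.1, the minimum norm directions solve them in $O(m^3)$ operations.

**6. A nearly matching upper bound.** The dependence on $\tau$ in Theorem 4.1 cannot be improved by more than logarithmic factors at comparable condition numbers. The strategy that shows this is concerned only with the number of exchanges, and is not claimed to run in polynomial time.

THEOREM 6.1. *There is a $\tau$-pivoting strategy, using only the rows that have become active, with the following property. In any run on a system of full row rank in which $R$ rows join the initial active set, the total number of exchanges is at most*

$$R\,\bigl(14\,\tau m\log(4m\sqrt n\,\kappa)+\log m\bigr).$$

*Proof.* Write $\Delta(B)=|\det A_{I,B}|$ for a set $B$ of $|I|$ columns. We maintain an auxiliary basis $B$ such that

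$$\Delta(B')\le2^{|B'\setminus B|}\,\Delta(B)\quad\text{for all }B'. \tag{8}$$

Initially $B$ maximizes $\Delta$. New rows are processed one at a time. For each, add to $B$ the column giving the largest determinant. Then, as long as some $B'$ violates (8), replace $B$ by $B'$.

Consider $\Phi=\max_{B'}\Delta(B')/\Delta(B)\ge1$, which starts at 1. Subtract from a new row the combination of old rows that makes it vanish on $B$, and let $\eta$ be the largest magnitude among the resulting entries. Adding the best column multiplies $\Delta(B)$ by $\eta$. Expansion along the new row shows that the largest determinant is multiplied by at most $m\eta$. So each row multiplies $\Phi$ by at most $m$, while each replacement divides it by more than $2^{|B'\setminus B|}$. At most $R\log m$ columns are therefore removed from $B$ during the run.

To obtain the pivot set $J$, choose at each step the column of $B$ with the largest remainder, if the threshold permits. Otherwise choose a column with the largest remainder overall, and call the step *exceptional*. It remains to count these steps.

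Let $X=A_{I,B}^{-1}A_I$. By Cramer's rule and (8), its minors of order $p$ have magnitude at most $2^p$. Let $\mu$ be the largest remainder of a column of $B$. Every remainder is then at most $2m\mu$.

Until pivoting ends, some unit vector is orthogonal to the chosen columns. Hence some remainder is at least $\sigma_{\min}(A_I)/\sqrt n\ge\sigma_{\min}(A)/\sqrt n$. Since $\mu\le\|A\|$, the values of $\mu$ are covered by at most $\log(4m\sqrt n\,\kappa)$ intervals of the form $(\mu_0/2,\mu_0]$.

Suppose that $p\ge1$ exceptional steps occur while $\mu$ lies in one such interval. Let $C$ be the columns they choose, and let $U$ hold the $p$ orthonormal Gram–Schmidt vectors they produce. Then $U^TA_{I,C}$ is triangular, with diagonal entries larger than $\mu_0/(2\tau)$. The columns of $Y=U^TA_{I,B}$ have norm at most $\mu_0$, because $U$ is orthogonal to everything chosen before the first of these steps.

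Now $U^TA_{I,C}=YX_C$. The Cauchy–Binet formula, the Cauchy–Schwarz inequality and the inequality of the means give

$$\Bigl(\frac{\mu_0}{2\tau}\Bigr)^p\le2^p\binom mp^{1/2}\det(YY^T)^{1/2}\le2^p\Bigl(\frac{em}p\Bigr)^{p/2}\Bigl(\frac{m\mu_0^2}p\Bigr)^{p/2}.$$

Thus $p\le4\sqrt e\,\tau m<7\tau m$, and so

$$|J\setminus B|=|B\setminus J|\le7\tau m\log(4m\sqrt n\,\kappa).$$

Finally,

$$|J_k\setminus J_{k+1}|\le|J_k\setminus B_k|+|B_k\setminus B_{k+1}|+|B_{k+1}\setminus J_{k+1}| .$$

By Proposition 2.1 there are at most $R$ such transitions, and summing over them proves the theorem. □

Taking the largest admissible $T$ in Theorem 4.1 and combining the two bounds gives the following.

COROLLARY 6.2. *Let $C_0$ be a sufficiently large absolute constant, let $m$ be large, and let $C_0(\log m)^2/m\le\tau\le1$. Consider systems of full row rank with at most $m$ rows, at most $2m$ columns, and $\log\kappa\le C_0\log^4m$. For the best $\tau$-pivoting strategy, the worst case number of exchanges per added row, averaged over a run, is*

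$$\Omega\bigl(\tau m/\log^2(2/\tau)\bigr)\qquad\text{and}\qquad O(\tau m\log^4m).$$

Basic solutions can be maintained cheaply if the pivot rule is given up. Build $B$ from the empty set, enforce (8) only for single exchanges as in [7, 10], and use $B$ itself as the support of $d$. The same count gives at most $m\log m$ exchanges, each an $O(mn)$ elimination step, so a run takes $O(m^2n\log m)$ operations. The entries of $X$ are at most 2 in magnitude, and $d_B=Xd_{\rm svd}$. Hence $\|d\|\le\sqrt{1+4mn}\,\|d_{\rm svd}\|$, a uniform bound of the kind required in [2, Theorem 3.3].

**7. Summary and Future Work.** For underdetermined active systems, the pivoted factorization of [2] cannot in general be updated by rotations and reflections for less than a constant fraction of the cost of recomputing it. No fixed threshold changes this. Under the conditioning assumption of Corollary 6.2, the worst case number of forced exchanges per row is $\tau m$ up to logarithmic factors, so it becomes polylogarithmic only when $\tau$ is nearly as small as $1/m$.

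These are worst case results with large constants: for $\tau=1$, a gate has 1856 columns. They do not conflict with the savings observed in [2] on small random problems.

Theorem 5.1 concerns schemes that store a triangular factor, and it remains open whether some implicit representation can produce the same directions more cheaply. It would also be useful to know how much of the factor $\log\kappa$ in Theorem 6.1 is necessary.
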